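# How much correlation does it take to balance spreads of influence?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A social platform can counter one-sided exposure by giving competing campaigns a few additional seeds. In the $\mu$-$\nu$-Balance problem of Becker, Corò, D'Angelo and Gilbert, $\mu$ campaigns spread by independent cascades, and one maximizes the number of users reached by at least $\nu$ of them or by none. For $\nu\ge3$, they found a constant approximation for completely correlated campaigns and conditional hardness for campaigns with unrelated probabilities. We locate the boundary between these two behaviors.

First, we prove a dichotomy for $\mu=\nu\ge 3$ and every finite set of joint transmission laws. If the campaigns are nested, there is a constant approximation. Otherwise every constant ratio is NP-hard, the ratio $2^{-(\log n)^{1-\epsilon}}$ is quasi-NP-hard, and a polynomial ratio is excluded by the Dense versus Random conjecture. Among models that treat the campaigns symmetrically, and for all $\mu\ge\nu\ge3$, complete correlation is the only case with a constant approximation.

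Second, we quantify the transition. Suppose that each campaign passes a private coin of bias at least $\tau\ge1/2$ on every arc, and that cascades last $L$ rounds. Then the best achievable ratio is $\Theta(\tau^{(\nu-2)L})$.

Finally, under the Small-Set Expansion Hypothesis, no constant ratio is possible even for independent campaigns on an undirected graph with a single transmission probability.

## 1 Introduction

People who get their news from a social network often see only one side of a debate. Garimella et al. [GGPT17] proposed to counter this with the tools of influence maximization [KKT15]: seed a few more users, so that as many people as possible hear either both of two campaigns or neither. They gave constant factor approximation algorithms.

Becker et al. [BCDG20] extended the problem to $\mu$ campaigns and a threshold $\nu$, and found a sharp contrast for $\nu\ge3$. In the *correlated* setting, an arc transmits all campaigns or none, and a constant ratio is achievable. In the *heterogeneous* setting, the problem is as hard as Densest-$k$-Subgraph.

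Both settings are extreme. The algorithm assumes that nobody ever forwards one campaign without the others. The reduction uses arcs that transmit one campaign with certainty and never transmit another. Neither result covers campaigns that are equally viral and spread independently, or campaigns that are strongly but imperfectly correlated. It has therefore been unclear what causes the hardness, and how far the algorithm extends.

**Our Contribution.** We show that the deciding property is how the campaigns are coupled on an arc. Equal probabilities do not help. We prove three results.

The first is a dichotomy (Corollary 9). Call the campaigns *nested* if they can be ordered so that an arc transmitting one campaign also transmits all later ones. Nested campaigns admit a constant approximation. For $\mu=\nu\ge3$, every other finite set of arc laws makes every constant ratio NP-hard. It also excludes the ratio $2^{-(\log n)^{1-\epsilon}}$ unless NP has quasi-polynomial time algorithms, and some ratio $n^{-\epsilon}$ under the Dense versus Random conjecture. For symmetric laws the classification holds for all $\mu\ge\nu\ge3$.

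The second result measures the cost of imperfect correlation (Corollary 10). A parameter $\tau$ interpolates between the correlated setting ($\tau=1$) and the heterogeneous one ($\tau=0$). For cascades of $L$ rounds we achieve the ratio $\Omega(\tau^{(\nu-2)L})$ (Section 5), and we show that $O(\tau^{(\nu-2)(L-1)})$ is NP-hard (Section 3).

The third result concerns the textbook model: an undirected graph, one probability for all edges and campaigns, and independent cascades. Even there, the Small-Set Expansion Hypothesis excludes every constant ratio (Section 4). The proof uses nearly critical percolation in place of directed arcs.

**Related work.** The closest work is [BCDG20]. Its lower bounds come from Densest-$k$-Subgraph and its hypergraph version. They rest on exponential time hypotheses, small-set expansion, or one-way functions [App13]. The current version of [Man26] excludes the ratio $2^{-(\log n)^{1-\epsilon}}$ for Densest-$k$-Subgraph if 3SAT needs almost exponential time; see [MIT26] on the status of such hypotheses. NP-hardness of some constant ratio for that problem was reported recently (see [WCG26]). We obtain the almost polynomial bound for balancing from a weaker assumption, and in much more restricted models.

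Tu et al. [TAG20] study the related co-exposure objective for two campaigns. Lu et al. [LCL15] study campaigns that help or hinder each other, and Chen et al. [CLZ12] study cascades with a deadline. For a single campaign, undirected networks allow a better ratio than directed ones [KL14].

Our algorithm follows the correlated algorithm of [BCDG20]: it seeds all campaigns at the same nodes and maximizes a coverage function. Our reduction from two-prover games uses random sets of labels, in the spirit of [Fei98], and dummy questions, as in [FK00]. The polynomial bound uses the log-density framework [BCC+10, CDM17].

## 2 Preliminaries

### 2.1 Independent Cascade model with joint laws

Let $G=(V,E)$ be a directed graph with $n$ nodes. Each arc has a *law*, which is a distribution on subsets of $[\mu]$ with rational probabilities. Independently of the other arcs, it draws from this law the set of campaigns for which it is *live*. A path *carries* campaign $i$ if all its arcs are live for $i$. Campaign $i$ *reaches* $v$ from $A\subseteq V$ if some path from $A$ to $v$ carries $i$. With *horizon* $L$, only paths with at most $L$ arcs count. The horizon is unlimited unless stated.

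The heterogeneous setting allows all product laws. The correlated setting allows all laws supported on $\{\emptyset,[\mu]\}$.

**Nested campaigns.** For a set $\mathcal D$ of laws, write $i\preceq j$ if no law in $\mathcal D$ gives positive probability to a set that contains $i$ but not $j$. This is a preorder. We call $\mathcal D$ *nested* if any two campaigns are comparable. An example is given by probabilities $p_1(e)\le\dots\le p_\mu(e)$ that are all compared with one uniform random threshold per arc. We call $\mathcal D$ *symmetric* if each of its laws is invariant under permutations of the campaigns.

**Coupled campaigns.** In the *$\tau$-coupled* setting, each arc has a shared coin of arbitrary bias and, for each campaign, a private coin of bias at least $\tau$. All coins are independent. The arc is live for $i$ if both the shared coin and the private coin of $i$ succeed. The campaigns are *identical* if on each arc all private coins have the same bias.

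### 2.2 The $\mu$-$\nu$-Balance problem

> **$\mu$-$\nu$-Balance**
>
> Input: a graph with arc laws, initial seed sets $(I_i)_{i\in[\mu]}$, and a budget $k\ge\nu$.
>
> Find: $\mathcal S=(S_i)_{i\in[\mu]}$ with $\sum_i|S_i|\le k$ maximizing $\Phi(\mathcal S)$, the expected number of nodes reached by none or at least $\nu$ of the campaigns when campaign $i$ starts from $I_i\cup S_i$.

Throughout, $\mu\ge\nu\ge3$ are constants, and asymptotic notation may hide a dependence on $\mu$. Logarithms are binary.

We call a ratio $\alpha<1$ *NP-hard* if, given an instance and a number $y$, it is NP-hard to distinguish $\max\Phi\ge y$ from $\max\Phi<\alpha y$. Since $\Phi$ can be estimated by sampling, this excludes randomized $2\alpha$-approximations unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Two Hypotheses.** We use the following special case of the hypergraph Dense versus Random conjecture [CDM17, Conjecture 1.5].

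> **DvR.** No randomized polynomial-time algorithm distinguishes, with high probability, a random 5-uniform hypergraph on $m$ vertices with edge probability $m^{-3/2}$ from an arbitrary one in which some $\sqrt m$ vertices span $\Omega(m^{1.74})$ hyperedges.

We also use the Small-Set Expansion Hypothesis [RS10].

> **SSEH.** For every $\eta>0$ there is $\delta>0$ for which the following is NP-hard. Given a regular graph on $N$ vertices with normalized adjacency matrix $A$, and $k=\delta N$, decide whether some $k$-set $S$ has $\langle \mathbf 1_S,A\mathbf 1_S\rangle\ge(1-\eta)k$, or every $k$-set has $\langle \mathbf 1_S,A\mathbf 1_S\rangle\le\eta k$.

## 3 Hardness of Approximation for the Directed Case

The reduction of [BCDG20] uses nodes that become balanced only when several given nodes are all seeded. For identical independent campaigns there is no such gadget. Indeed, let $f(S)$ be the probability that one campaign reaches a given node from $S$. Two campaigns reach it with probability $f(S)^2$, and
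$$f(\{a,b\})^2\le4\max\{f(\{a\})^2,f(\{b\})^2\}.$$
We therefore use gadgets with many inputs, which square the fraction of active inputs. They fit the following gap problem.

> **Concentrated Coverage with gap $\Gamma$**
>
> Input: a set $X$, a budget $k\ge1$, a number $\ell\ge1$, a set $Z$ of targets, and a list $A_{z,1},\dots,A_{z,\Delta}\subseteq X$ for each $z\in Z$. Let $f_z(S)$ be the fraction of this list that meets $S$.
>
> Yes: for some $S$ with $|S|\le k$, at least $\ell$ targets have $f_z(S)\ge1/2$.
>
> No: every $S$ with $|S|\le k$ has $\sum_zf_z(S)^2\le\ell/\Gamma$.

Put $\sigma=\max_{|S|\le k}\sum_zf_z(S)$. Repeating the lists does not change $f_z$. So we may replace $\Delta$ by any multiple, and we assume that $8\mu$ divides $\Delta$. The next lemma is proved in Appendix A.

**Lemma 1.**

1. *For every constant $\Gamma$, Concentrated Coverage is NP-hard, even if $\sigma\le\ell$.*
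2. *For every integer $c\ge1$, 3SAT instances of size $m$ reduce to it in time $2^{O(\log^{c+3}m)}$, with $\Gamma\ge2^{\log^cm}/2$.*
3. *The DvR problem reduces to it in randomized polynomial time, with $\Gamma=m^{0.2}$.*

**Gates.** Fix a proper subset $J\subsetneq[\mu]$ such that $d:=\nu-\mu+|J|\ge2$. We will set $I_i=V$ for $i\notin J$ and $I_i=\emptyset$ for $i\in J$. A node then counts in $\Phi$ exactly when at least $d$ campaigns of $J$ reach it. In that case we say that it *succeeds*.

A *$(\Delta,\gamma)$-gate* of *strength* $\kappa>0$ is an acyclic network with $\Delta$ inputs of in-degree zero and some sinks of out-degree zero. When the campaigns of $J$ start from any fraction $f$ of the inputs, the expected number of successful sinks must be
$$\text{at least }\kappa\ \text{ if }f\ge1/4,\qquad\text{and}\qquad O\big(\kappa(f^2+\gamma f)\big)\ \text{ for all }f.$$
A *wire* is a fixed acyclic network that passes all campaigns of $J$ from its first node to its last with probability at least $3/4$.

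**Lemma 2.** *From an instance of Concentrated Coverage, a wire and a $(\Delta,\gamma)$-gate, one can build a Balance instance and a number $y$ such that $\max\Phi\ge y$ in the Yes case, and*
$$\max\Phi=O(1/\Gamma+\gamma\sigma/\ell)\cdot y$$
*in the No case. The time is polynomial in $\Gamma$, $1/\kappa$ and the sizes of the instance and the gate. Every path uses at most one wire and one gate.*

*Proof.* A *module* contains one copy of the gate for each target $z$. For every $x\in A_{z,j}$, a wire leads from $x$ to the $j$-th input of this copy. Let $N_0$ be the number of nodes so far. Replace each sink by $H=\lceil N_0\Gamma/\kappa\rceil$ twins with the same in-neighbors and laws, and let $N_1$ be the new number of nodes.

The network consists of $Q=\lceil(|X|+\mu kN_1)\Gamma/\kappa\rceil$ modules that share only the nodes of $X$. The budget is $\mu k$, and $y=QH\kappa\ell/2$.

In the Yes case, seed all campaigns of $J$ at $S$. Consider a target with $f_z(S)\ge1/2$, and fix $\Delta/2$ inputs whose sets meet $S$. Each receives all of $J$ with probability at least $3/4$. By Markov's inequality, at least $\Delta/4$ of them do so with probability at least $1/2$. Hence $\Phi\ge y$.

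In the No case, take any solution, and let $S$ be the set of its seeds in $X$. The nodes of $X$, together with all modules that contain another seed, contribute at most $|X|+\mu kN_1\le 2y/\Gamma$. The nodes that are not sinks contribute at most $QN_0\le2y/\Gamma$.

In the remaining modules, a campaign of $J$ can reach an input only if its set meets $S$. Their sinks therefore contribute
$$O\Big(QH\kappa\sum_z\big(f_z(S)^2+\gamma f_z(S)\big)\Big).$$
The set $S$ is a union of $\mu$ sets of size at most $k$, and each $f_z$ is subadditive. So $\sum_zf_z(S)^2\le\mu^2\ell/\Gamma$ and $\sum_zf_z(S)\le\mu\sigma$. ∎

**Coupled Campaigns.** A long path rarely carries several campaigns at once. Many such paths in parallel form a gate.

**Theorem 3.** *There is $C=C(\mu)$ such that, for all fixed rational $\tau\in(0,1]$ and $L\ge2$, the ratio $C\tau^{(\nu-2)(L-1)}$ is NP-hard in the $\tau$-coupled setting whenever it is below 1. This holds for identical campaigns on networks in which every path has at most $L$ arcs.*

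*Proof.* Take $J=[\mu-1]$, so that $d=\nu-1$. The wire is a single arc that is always live. Let $\theta=\tau^{L-1}$, and assume $\Delta\theta\ge1$.

The gate has one sink, and each input is joined to it by its own path of $L-1$ arcs. All private coins on a path have bias $\tau$. The first shared coin has bias $1/(\Delta\theta)$, and the others have bias 1. A path then carries a given campaign with probability $1/\Delta$, and $d$ given campaigns with probability $\theta^{d-1}/\Delta$.

If $f\ge1/4$, form $d$ disjoint groups of $\Delta/(4\mu)$ active inputs, and assign a different campaign of $J$ to each. A group delivers its campaign with probability at least $1-e^{-1/(4\mu)}\ge1/(8\mu)$. So the sink succeeds with probability at least $\kappa=(8\mu)^{-\mu}$.

Conversely, success requires that one active path carries $d$ campaigns, or that two active paths each carry some campaign. This has probability at most $2^\mu\theta^{d-1}f+\mu^2f^2$.

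We thus have a gate with $\gamma=\theta^{\nu-2}$. Apply Lemma 2 to the instances of Lemma 1(1) with $\Gamma\ge1/\gamma$. ∎

**Arbitrary Laws.** We now build gates from any laws under which enough campaigns are incomparable.

**Theorem 4.** *Let $\mathcal D$ be a finite set of laws under which some $\mu-\nu+2$ campaigns are pairwise incomparable. For networks with laws from $\mathcal D$, the following hold.*

1. *Every constant ratio is NP-hard.*
2. *For no $\epsilon>0$ is there a polynomial-time $2^{-(\log n)^{1-\epsilon}}$-approximation, unless NP has randomized quasi-polynomial time algorithms.*
3. *Under DvR, for some $\epsilon>0$ there is no polynomial-time $n^{-\epsilon}$-approximation.*

*Proof.* Let $J$ be the set of these campaigns, so that $d=2$. For $i\in J$, let $\mathcal D_i$ be the set of laws that make $i$ live with positive probability. It is nonempty by incomparability. A wire is obtained by joining two nodes with a sufficiently large constant number of two-arc paths of each law.

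For $h\ge2$, let $P_i$ be a path that uses every law of $\mathcal D_i$ exactly $h$ times. It can carry $j\in J$ if and only if $\mathcal D_i\subseteq\mathcal D_j$. Choose $\rho\in(0,1)$ such that every positive probability in every law is at least $1-\rho$. If $\mathcal D_j=\mathcal D_i$ and $j'\in J\setminus\{j\}$, then a law witnessing $j\not\preceq j'$ occurs $h$ times on $P_i$. Therefore
$$\Pr[P_i\text{ carries }j\text{ and }j']\le\rho^h\,\Pr[P_i\text{ carries }j].\tag{1}$$
Choose $i\in J$ such that $\mathcal D_i$ is maximal under inclusion. Then (1) applies to every $j\in J$ that $P_i$ can carry.

*Case 1: $P_i$ can carry at least two different campaigns of $J$.* Let $j_1,j_2$ be the two that it carries most often, with probabilities $\theta_1\ge\theta_2>0$. By (1), it carries any given pair from $J$ with probability at most $\rho^h\theta_2$. A law witnessing $j_2\not\preceq j_1$ occurs $h$ times, so $\theta_1\le\rho^h$.

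Choose $h$ with $\rho^h\le\min\{\gamma,1/\Delta\}$. Replace $\Delta$ by a multiple with $1/2\le\Delta\theta_1\le1$. Join each input to one common sink by a copy of $P_i$.

If $f\ge1/4$, take two disjoint groups of $\Delta/8$ active inputs. The first delivers $j_1$ and the second delivers $j_2$ with probability at least
$$\big(1-e^{-1/16}\big)\big(1-e^{-\theta_2/(16\theta_1)}\big)\ge\frac{\theta_2}{1024\,\theta_1}=:\kappa.$$
Two campaigns arrive either on different paths or on the same path. So the probability of success is at most
$$\mu^2\big(f^2\Delta^2\theta_1\theta_2+f\Delta\rho^h\theta_2\big)=O\big(\kappa(f^2+\gamma f)\big).$$

*Case 2: $i$ is the only campaign of $J$ that $P_i$ can carry.* Let $P$ be the path $P_i$ with $h=2$, and let $\theta_0>0$ be the probability that it carries $i$. Choose $i'$ with $\mathcal D_{i'}$ maximal among the campaigns of $J\setminus\{i\}$. Let $\theta>0$ be the largest probability with which $P_{i'}$ carries a campaign of $J\setminus\{i\}$.

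Every pair from $J$ has a member other than $i$. So by (1), $P_{i'}$ carries any given pair with probability at most $\rho^h\theta$. Choose $h$ with $\rho^h\le\gamma\theta_0$.

For each ordered pair $(a,b)$ of inputs, create a sink. Join $a$ to it by a copy of $P$, and $b$ by a copy of $P_{i'}$. The expected number of successful sinks is at least $f^2\Delta^2\theta_0\theta$, and at most
$$\mu f^2\Delta^2\theta_0\theta+\mu^2f\Delta^2\rho^h\theta.$$
This is a gate of strength $\kappa=\Delta^2\theta_0\theta/16$.

In both cases $h=O_{\mathcal D}(\log(\Delta/\gamma))$ suffices. Hence the size of the gate and $1/\kappa$ are polynomial in $\Delta/\gamma$. Take $\gamma=1/(\Gamma|Z|)$. Since $\sigma\le|Z|$, Lemma 2 gives the gap $O(1/\Gamma)$ with a polynomial blow-up.

The three claims now follow from the three parts of Lemma 1. For the second, note that $\log\Gamma=\Omega\big((\log n)^{c/(c+3)}\big)$, and take $c$ large. ∎

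## 4 Hardness of Approximation for the Undirected Case

In the *uniform undirected* setting, every edge transmits every campaign in either direction with the same probability $p$, and all coins are independent. The value $p$ is part of the input.

**Theorem 5.** *Under SSEH, every constant ratio is NP-hard in the uniform undirected setting.*

The gates of Section 3 fail here, since influence flows back from a sink to the other inputs. We replace them by large subgraphs at distance $\epsilon$ below their percolation threshold. Such a subgraph multiplies the overlap of two independent cascades by about $\epsilon^{-2}$. It multiplies the leakage between its inputs only by about $\epsilon^{-1}$.

**The Construction.** Take an SSEH instance of degree $\Delta$ with $\eta\le1/2$. Put $a=\Delta N$ and $\epsilon=a^{-2}$, and choose a prime $q\in[a^8,2a^8]$.

The incidence graph of points and non-vertical lines in $\mathbb F_q^2$ is $q$-regular on $2q^2$ vertices. Its largest eigenvalue is simple, and all others are at most $\sqrt q$. A *cloud* is this graph with every vertex replaced by $a^3$ twins. It has $W=2q^2a^3$ nodes and degree $r=qa^3$.

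For each vertex $u$ of the instance, create a *hub* and a cloud. Divide the cloud of $u$ into $\Delta$ equal parts, one for each neighbor $u'$ of $u$. Join every node of that part to the hub of $u'$. Each hub then has $W$ neighbors, and no two hubs share one.

Set $p=(1-\epsilon)/r$ and $\beta=p\sqrt W=\Theta(a^{-3/2})$. As $N\to\infty$,
$$\beta^2/\epsilon\to0,\qquad \beta/\epsilon\to\infty,\qquad \epsilon^4r\to\infty,\qquad \epsilon^2W/k\to\infty.\tag{2}$$
Seed $\nu-2$ campaigns initially at all nodes and the others nowhere. The budget is $2k$.

Let $f_v(S)$ be the probability that one campaign reaches $v$ from $S$. The following lemma is proved in Appendix B.

**Lemma 6.** *Let $N$ be sufficiently large.*

1. *In the Yes case, some set $S$ of $k$ hubs has $\sum_vf_v(S)^2=\Omega(k\beta^2/\epsilon^2)$.*
2. *In the No case, every set $S$ of at most $2k$ nodes has $\sum_vf_v(S)^2=O(\sqrt\eta\,k\beta^2/\epsilon^2)$.*

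*Proof of Theorem 5.* A node counts in $\Phi$ exactly when at least two of the initially unseeded campaigns reach it. Seeding two of them at $S$ gives $\Phi=\sum_vf_v(S)^2$. Conversely, a solution whose seeds all lie in $S$ has $\Phi\le\mu^2\sum_vf_v(S)^2$. By Lemma 6 the gap is $O(\sqrt\eta)$, and $\eta$ is arbitrarily small. ∎

## 5 Approximation Algorithm for the Nested and Coupled Cases

**Decomposing the Objective Function.** Fix an outcome of all arcs, and let $M_v$ be the set of campaigns that reach $v$ from their initial seeds. As in [BCDG20], write $\Phi=\Phi^0+\Phi^{\ge1}$, where $\Phi^0$ accounts for the nodes with $M_v=\emptyset$. Clearly $\Phi^0(\mathcal S)\le\Phi(\emptyset)$.

We say that $T\subseteq V$ *serves* $v$ if $M_v\ne\emptyset$ and one of the following holds:

- $|M_v|\ge\nu$;
- a single path from $T$ to $v$, within the horizon, carries a set $Y$ of campaigns with $|Y\cup M_v|\ge\nu$.

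Let $\Psi(T)$ be the expected number of nodes served by $T$. In each outcome, this number is a constant plus a coverage function. So $\Psi$ is nonnegative, monotone and submodular. Seeding all campaigns at $T$ gives $\Phi\ge\Psi(T)$.

**Lemma 7.** *Suppose that $\Lambda\ge1$ and $\Phi^{\ge1}(\mathcal S)\le\Lambda\,\Psi(\bigcup_iS_i)$ for all $\mathcal S$. Then a randomized polynomial-time algorithm achieves the ratio $\Omega(1/\Lambda)$ with high probability.*

*Proof.* If $k<\mu$, enumerate all solutions and estimate their values.

Otherwise, sample $O(n^3)$ outcomes. By Hoeffding's inequality and a union bound, the empirical version of $\Psi$ is, with high probability, within $1/2$ of $\Psi$ on all $2^n$ sets. Run the greedy algorithm [NWF78] on it to choose a set $T$ of $\lfloor k/\mu\rfloor$ nodes.

The seeds of an optimal solution $\mathcal S^*$ can be divided into at most $2\mu$ sets of at most this size. By subadditivity,
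$$\Psi(T)\ge\frac{1-1/e}{2\mu\Lambda}\,\Phi^{\ge1}(\mathcal S^*)-1.$$
Consider three solutions: no seeds, all campaigns at one node, and all campaigns at $T$. Their values sum to at least
$$\Phi^0(\mathcal S^*)+1+\Psi(T)=\Omega(\Phi(\mathcal S^*)/\Lambda).$$
Estimate the three values and return the best solution. ∎

**Theorem 8.** *There is a randomized polynomial-time algorithm with ratio $\Omega(1)$ for nested laws, and with ratio $\Omega(\tau^{(\nu-2)L})$ in the $\tau$-coupled setting with horizon $L$.*

*Proof.* Fix $\mathcal S$ and a node $v$, and put $T=\bigcup_iS_i$. If $|M_v|\ge\nu$, then $T$ serves $v$. It remains to consider outcomes in which $1\le|M_v|<\nu$ and $v$ is reached by at least $\nu$ campaigns under $\mathcal S$.

Suppose that the laws are nested. Let $j$ be a $\preceq$-least campaign among those outside $M_v$ that reach $v$. A path from $S_j$ to $v$ that carries $j$ also carries all the other such campaigns. So $T$ serves $v$, and Lemma 7 applies with $\Lambda=1$.

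Now consider the $\tau$-coupled setting. For $i\ne j$, let $E_{ij}$ be the event that $i$ reaches $v$ from $I_i$ and $j$ reaches $v$ from $T$. Every outcome under consideration lies in some $E_{ij}$.

The event $E_{ij}$ is determined by the shared coins and the private coins of $i$ and $j$. Fix these coins so that it holds, and choose a path with at most $L$ arcs that carries $j$ from $T$ to $v$. Any $\nu-2$ further campaigns all pass along this path with probability at least $\tau^{(\nu-2)L}$. If they do, then $T$ serves $v$. Hence
$$\Pr[E_{ij}]\le\tau^{-(\nu-2)L}\Pr[T\text{ serves }v].$$
Summing over $i$, $j$ and $v$ shows that Lemma 7 applies with $\Lambda=\mu^2\tau^{-(\nu-2)L}$. ∎

**Corollary 9 (Dichotomy).** *Let $\mathcal D$ be a finite set of laws, and suppose that $\mu=\nu$ or that $\mathcal D$ is symmetric. If $\mathcal D$ is nested, then $\mu$-$\nu$-Balance with laws from $\mathcal D$ has a constant approximation. Otherwise, all conclusions of Theorem 4 hold. A symmetric $\mathcal D$ is nested only if it is completely correlated.*

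*Proof.* The nested case is Theorem 8. If $\mu=\nu$, Theorem 4 needs only two incomparable campaigns. If a symmetric law gives positive probability to a set other than $\emptyset$ and $[\mu]$, then all campaigns are pairwise incomparable. ∎

Theorems 3 and 8 differ by a single round. For $\tau\ge1/2$ this is a constant factor, which gives the following.

**Corollary 10 (Optimal ratio).** *Fix a rational $\tau\in[1/2,1]$ and $L\ge2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time ratio in the $\tau$-coupled setting with horizon $L$ is $\Theta(\tau^{(\nu-2)L})$. The constants depend only on $\mu$, and the same bound holds for identical campaigns.*

Thus the constant guarantee of the correlated setting survives exactly as long as $(1-\tau)L=O(1)$.

## 6 Conclusion and Future Works

The constant approximation for correlated campaigns comes from their traveling along the same paths. Equal probabilities, symmetric edges, and any fixed degree of imperfect correlation are not enough to preserve it. For cascades of bounded depth, we determined the resulting loss up to a constant factor.

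Three questions remain. First, for $\mu>\nu$ and asymmetric laws, Theorems 4 and 8 leave some cases unclassified. Second, we have not determined the best exponent of $n$ on the hard side of the dichotomy, and our polynomial bound rests on an average-case conjecture. Third, it would be interesting to know whether the uniform undirected setting with $\nu=3$ admits an $n^{-\epsilon}$-approximation for every $\epsilon>0$.

## A Deferred Proofs for Section 3

### A.1 Proof of Lemma 1, parts (1) and (2)

**The game.** Consider 3SAT formulas with $m$ clauses, in which each clause has three distinct variables and each variable occurs in five clauses. For some $\delta_0>0$, it is NP-hard to distinguish satisfiable formulas from those of value at most $1-\delta_0$ [Fei98].

Fix an integer $t\ge2$. The left prover receives a random clause and answers with an assignment that satisfies it. With probability $1/t$, the right prover receives a random variable of this clause and must answer consistently. Otherwise he receives a dummy question whose only answer is 0.

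For a No formula, this game has value at most $1-\delta_0/(3t)$. By [Raz98], its $r$-fold parallel repetition has value at most $2^{-c_tr}$, where $c_t\in(0,1]$ depends only on $t$.

Let $(u,w)$ be the questions of the repeated game. Let $\pi_{uw}$ map each left answer to the consistent right answer in $\{0,1\}^r$. Given $w$, the question $u$ is uniform on a set $N(w)$ whose size divides $\Delta=(5m)^r$.

**The instance.** Let $X$ be the set of pairs $(u,a)$ of a left question and an answer to it. Let $k=m^r$, the number of left questions. Let $p\in[2^{-r},1]$ be a power of two. Take a pairwise independent family of $4^r$ functions $h:\{0,1\}^r\to\{0,1\}$ with $\Pr[h(b)=1]=p$ for every $b$.

The targets are the pairs $(w,h)$, each repeated $(3tm)^r\Pr[w]$ times. The list of $(w,h)$ contains, equally often for each $u\in N(w)$, the set
$$\{(u,a):h(\pi_{uw}(a))=1\}.$$
Put $\ell=p|Z|$.

A satisfying assignment gives a set $S$ with one answer for each $u$. Then $f_{w,h}(S)=1$ whenever $h$ equals 1 on the correct answer to $w$. This happens for exactly $\ell$ targets.

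**The No case.** Let $|S|\le k$, let $S_u=\{a:(u,a)\in S\}$, and put $g(u)=\min\{1,p|S_u|\}$. Then $\mathbb Eg\le p$. Over the choice of $h$, the set belonging to $u$ meets $S$ with probability at most $g(u)$. This shows that $\sigma\le\ell$ for every formula.

Draw $u,u'$ independently from $N(w)$. Say that they *collide* if $|S_u|,|S_{u'}|\le1/p$ and $\pi_{uw}(S_u)\cap\pi_{u'w}(S_{u'})\ne\emptyset$.

Without a collision, both sets meet $S$ with probability at most $g(u)g(u')$. If one of $|S_u|,|S_{u'}|$ exceeds $1/p$, this holds because its $g$-value is 1. Otherwise it follows from pairwise independence and a union bound.

The provers can answer with a random element of $S_u$ and the projection of a random element of $S_{u'}$, where the right prover draws $u'$ himself. So collisions have probability at most $2^{-c_tr}/p^2$. Therefore
$$\mathbb E_zf_z(S)^2\le\mathbb E_w\big(\mathbb E[g(u)\mid w]\big)^2+2^{-c_tr}/p^2.$$

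Let $g=\sum_{T\subseteq[r]}g_T$ be the Efron–Stein decomposition on $[m]^r$ [O'D14, Chapter 8]. Revealing the whole clause in each non-dummy coordinate of $w$ can only increase the first term. So this term is at most $\sum_Tt^{-|T|}\|g_T\|_2^2$.

The function $\mathbb E[g\mid u_T]$ is nonnegative, has mean at most $p$, and is bounded by $m^{|T|}p$. Hence $\|g_T\|_2^2\le m^{|T|}p^2$. Also $\sum_T\|g_T\|_2^2=\mathbb Eg^2\le p$. Use the first bound for $|T|\le j$ and the second for $|T|>j$. This gives
$$\mathbb E_zf_z(S)^2\le p^2(2rm)^j+p\,t^{-(j+1)}+2^{-c_tr}/p^2.$$

Let $p$ be the largest power of two not exceeding $(2rm)^{-j}t^{-(j+1)}$. If $2^{-c_tr}\le p^4$, the right-hand side is at most $3p\,t^{-(j+1)}$. The gap is then $\Gamma=t^{j+1}/3$.

For part (1), take $j=0$, a large constant $t$, and then a large constant $r$.

For part (2), take $t=2$, $j=\lceil\log^cm\rceil$ and $r=j\lceil\log m\rceil^2$. Then $\log(1/p)=O(j\log m)$, so $2^{-c_tr}\le p^4$ for large $m$. The instance has size $m^{O(r)}=2^{O(\log^{c+3}m)}$. ∎

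### A.2 Proof of Lemma 1, part (3)

**The instance.** Assign the vertices independently and uniformly to five classes $V_1,\dots,V_5$. Put $Z=V_1\times V_2$ and $X=V_3\times V_4\times V_5$. Call $z$ and $x$ adjacent if together they form a hyperedge. If two targets have more than $\log m$ common neighbors, answer "dense".

Otherwise, put $k=\lfloor m^{3/2}\rfloor$, $\Delta=\lceil m^{0.73}\rceil$ and $\ell=m^{0.98}$. Form the list of $z$ by distributing its neighbors independently and uniformly among $\Delta$ sets. If $d_S(z)$ is the number of neighbors of $z$ in $S$, then
$$f_z(S)\le\min\{1,d_S(z)/\Delta\}.$$

**The random case.** Adjacencies are independent and have probability $m^{-3/2}$. Two targets have at most one common neighbor in expectation. So with high probability no pair has more than $\log m$.

Put $B=4\log m$. A fixed set of $j$ targets and a fixed set of $k$ elements span at most $j$ edges in expectation. By the Chernoff bound, they span more than $B(k+j)$ edges with probability at most $2^{-B(k+j)}$. There are at most $m^{3k+2j}$ such pairs of sets.

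So with high probability, for all $S$ with $|S|\le k$ and all $j$, the $j$-th largest value of $d_S$ is at most $B(k/j+1)$. Consequently,
$$\sum_zf_z(S)^2=O\Big(\frac{Bk}{\Delta}+\frac{B^2m^2}{\Delta^2}\Big)=O(m^{0.77}\log m)\le\ell/m^{0.2}.$$

**The dense case.** Let $K$ be the dense set, and put $S=X\cap K^3$, so that $|S|\le k$. A hyperedge meets all five classes with probability $5!/5^5$. Hence, with constant probability, the at most $m$ targets in $K^2$ have $\sum_zd_S(z)=\Omega(m^{1.74})$. Assume this, and assume that we have not already answered "dense".

Call $z$ *heavy* if $d_S(z)\ge D:=2\sqrt{k\log m}$. For any $j\le D/\log m$ heavy targets, inclusion–exclusion gives
$$k\ge\sum_zd_S(z)-\tfrac12j^2\log m\ge\tfrac12\sum_zd_S(z),$$
where the sums run over these targets. This forces $j\le2k/D=D/(2\log m)$. So there are fewer than $D/\log m$ heavy targets, and their degrees sum to at most $2k$.

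Targets in $K^2$ with $d_S(z)<4\Delta$ have degrees summing to $O(m^{1.73})$. Therefore $\Omega(m^{1.74}/D)\ge\ell$ targets have $d_S(z)\ge4\Delta$. Each of them has $f_z(S)<1/2$ with probability at most $2^{\Delta}2^{-4\Delta}$.

Thus, with constant probability, we answer "dense" or obtain a Yes instance. Repeating the construction $\lceil\log m\rceil$ times, and answering "dense" if any repetition does, completes the reduction. ∎

## B Deferred Proofs for Section 4

In an undirected network, one campaign tests each edge at most once. The set it reaches is therefore distributed as the union of the clusters of its seeds in bond percolation with parameter $p$.

### B.1 Proof of Lemma 6, part (1)

**Cluster sizes.** For a node $v$ of a cloud, let $K_v$ be its cluster using only the edges of that cloud. We first show that
$$\mathbb E\big[\,|K_v|\cdot\mathbf 1\{|K_v|\le\epsilon r\}\,\big]\ge\frac1{3\epsilon}.\tag{3}$$

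Consider a branching process with offspring mean $m_0<1$ and offspring variance $s^2$. Its total size has mean $1/(1-m_0)$ and variance $s^2/(1-m_0)^3$.

The size $|K_v|$ is stochastically dominated by the total size for offspring law $\mathrm{Bin}(r,p)$. So $\mathbb E|K_v|^2\le2/\epsilon^3$.

Until $\epsilon r$ nodes have been discovered, every explored node has at least $(1-\epsilon)r$ undiscovered neighbors. So $\min\{|K_v|,\epsilon r\}$ dominates $\min\{Y,\epsilon r\}$, where $Y$ is the total size for offspring law $\mathrm{Bin}((1-\epsilon)r,p)$. We have $\mathbb EY\ge1/(2\epsilon)$ and $\mathbb EY^2\le2/\epsilon^3$. The left-hand side of (3) is therefore at least
$$\mathbb EY-\frac{\mathbb EY^2}{\epsilon r}-\frac{\mathbb E|K_v|^2}{\epsilon r}\ge\frac1{2\epsilon}-\frac4{\epsilon^4r},$$
and (3) follows from (2).

**The solution.** Let $S$ be the hubs of the set given by the Yes case. At least $k/3$ vertices $u$ have $(A\mathbf 1_S)_u\ge1/4$. In the cloud of such a vertex, at least $W/4$ nodes are adjacent to $S$. Call these nodes *attached*.

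Suppose that $|K_v|\le\epsilon r$ and that $K_v$ contains $j$ attached nodes. Since $pj\le1$, one of their edges to $S$ is live with probability at least $pj/2$. Sum over the nodes $v$ of the cloud, and use that $w\in K_v$ if and only if $v\in K_w$. By (3),
$$\sum_vf_v(S)\ge\frac p2\sum_{w\text{ attached}}\mathbb E\big[\,|K_w|\cdot\mathbf 1\{|K_w|\le\epsilon r\}\,\big]\ge\frac{pW}{24\epsilon}.$$
By the Cauchy–Schwarz inequality, this cloud contributes at least $\beta^2/(576\epsilon^2)$ to $\sum_vf_v(S)^2$. ∎

### B.2 Proof of Lemma 6, part (2)

**Counting walks.** List the hubs first. Then $p$ times the adjacency matrix of the network is
$$P=\begin{pmatrix}0&B^{\mathsf T}\\ B&C\end{pmatrix}.$$
The columns of $B$ are orthogonal and have norm $\beta$. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each cloud. The average of $Bx$ over the cloud of $u$ is $p(Ax)_u$. So $\|\Pi Bx\|=\beta\|Ax\|$.

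The matrix $C$ has eigenvalue $1-\epsilon$ on the range of $\Pi$. Its other eigenvalues are at most $1/2$. Hence
$$R:=(I-C)^{-1}=\Pi/\epsilon+R',\qquad\|R'\|\le2,\qquad\|R\|=1/\epsilon.$$
By (2), $\|B^{\mathsf T}RB\|\le\beta^2/\epsilon<1$. So $I-P$ is positive definite, by the Schur complement criterion. As $P$ is nonnegative, its spectral radius is below 1. A union bound over paths now gives, entrywise,
$$f(S)\le\sum_{j\ge0}P^j\mathbf 1_S=(I-P)^{-1}\mathbf 1_S.$$

Write $\mathbf 1_S=(h,b)$ and $(I-P)^{-1}\mathbf 1_S=(x,y)$, split into hub and cloud coordinates. Then
$$y=Rb+RBx,\qquad x=h+B^{\mathsf T}Rb+B^{\mathsf T}RBx.$$
We have $\|\Pi b\|\le2k/\sqrt W$ and $\|b\|\le\sqrt{2k}$. By (2), this gives $\|Rb\|\le4\sqrt k$. The second equation yields
$$\|x-h\|\le4\beta\sqrt k+(\beta^2/\epsilon)\|x\|,$$
so $\|x-h\|=o(\sqrt k)$. The first equation yields
$$\|y\|\le4\sqrt k+(\beta/\epsilon)\|Ax\|+2\beta\|x\|.$$
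Since $\beta/\epsilon\to\infty$, we conclude that
$$\|f(S)\|\le\|x\|+\|y\|\le(\beta/\epsilon)\big(\|Ah\|+o(\sqrt k)\big).\tag{4}$$

**Using expansion.** The entries of $Ah$ lie in $[0,1]$ and sum to at most $2k$. So the set $U=\{u:(Ah)_u>\sqrt\eta\}$ has size at most $2k/\sqrt\eta$, and
$$\|Ah\|^2\le2\sqrt\eta\,k+\langle\mathbf 1_U,Ah\rangle.$$
Divide $U$ and the support of $h$ into pieces of size at most $k/2$, so that there are $O(1/\sqrt\eta)$ pairs of pieces. The union of a pair lies in a $k$-set. In the No case, each pair therefore contributes at most $\eta k$ to the inner product. Hence $\|Ah\|^2=O(\sqrt\eta\,k)$, and (4) completes the proof. ∎
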